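\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Hamming-ball states and an entropy law in a finite competitive
population with limited resources and long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the Binary-Agent-Resource (B-A-R) model in its original form: $N$
agents with $s\ge2$ random strategies each, equal initial scores, random
tie-breaking, real histories of length $m$, and a resource level $L>N/2$. Put
$K=[\kappa_sN/(2L-N)]^2$, where $\kappa_s$ is the mean of the largest of $s$
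standard Gaussians. Suppose that $m$ is large,
$2^{\varepsilon m}\le K\le2^{(1-\varepsilon)m}$ and $N\ge K^{1+\varepsilon}$.
We prove that, with high probability, the frequency of an $(m+1)$-bit outcome
string with $\zeta$ zeros is asymptotically proportional to
$\max(\theta-\zeta,0)$, for an explicit $\theta$. The convergence is in total
variation, and holds at all times from $K\,\mathrm{poly}(m)$ to $K^{1+\delta}$
for some $\delta>0$. In particular, if $2^m/N$ is fixed and $L=N/2+N^\gamma$
with $1/2<\gamma<1$, the fraction $p_0$ of overcrowded rounds at these times
satisfies $h_2(p_0)\to2(1-\gamma)$, where $h_2$ is the binary entropy. The
quenched disorder is controlled by a law of large numbers that holds for all
outcome sequences simultaneously.
\end{abstract}

\maketitle

\section{Introduction}

In Arthur's bar problem \cite{arthur} and in the Minority Game (MG)
\cite{challetzhang}, agents react to a public record of past outcomes which
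they themselves produce. A basic question about such a population is which
records it produces. The Binary-Agent-Resource (B-A-R) model \cite{cutoffs}
poses this question for a general resource level $L$, the MG being the case
$L=N/2$.

Chan, Lo, Hui and Johnson \cite{chan} (see also Ref.~\cite{chan2}) found that
the B-A-R population passes through a sequence of states as $L$ varies. In each
state it avoids the histories with more than a certain number $\zeta_{max}$ of
overcrowded rounds. They also observed that the outcome statistics depend on a
history only through its number $\zeta$ of such rounds. Their analytic
formulas cover $\zeta_{max}\le1$, for a population in which all strategy
combinations are equally represented. They give no general description of the
states with $\zeta_{max}>1$, which make up the passage from high resources to
the MG.

The theory of large, disordered populations has mostly replaced the record by a
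random one. With random histories and linear payoffs, Challet, Marsili and
Ottino \cite{elfarol} obtained a replica solution for $L-N/2$ of order
$\sqrt N$. With real histories they observed numerically that the entropy of
the history distribution drops outside the symmetric phase. For the MG itself,
real histories have been treated by self-consistent approximations
\cite{memory} and by generating functionals \cite{coolen}. In the crowded
limit, the dynamics has been related to Eulerian trails \cite{jefferies} and
studied for a population holding every strategy combination \cite{acosta}. We
know of no published theorem giving the history statistics of the disordered
B-A-R model as $N$ and $m$ grow together.

Here we prove such a theorem, without altering the rules of the game. The
resource level fixes an effective number $K$ of histories. We assume
$2^{\varepsilon m}\le K\le2^{(1-\varepsilon)m}$ and $N\ge K^{1+\varepsilon}$,
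and follow the game for $K^{1+\delta}$ rounds. After $K\,\mathrm{poly}(m)$
rounds the outcome strings fill a Hamming ball around $11\dots1$, with
frequencies that fall linearly to zero at its boundary. The radius of the ball
is proportional to $m$. The condition on $N$ says only that $L-N/2$ exceeds the
coin-tossing scale $\sqrt N$ by a small power of $K$. The population may
therefore be far smaller than the number of histories.

There are two main difficulties. First, the agents generate the sequence on
which they are scored, so their choices cannot be averaged directly. We bound
the attendance along every possible sequence at once, by showing that a random
agent seldom changes strategy. Second, scores lie on a lattice, and the
attendance need not be close to its Gaussian approximation. We show that it is
close at enough points to force a common threshold on almost all histories.

The paper is organized as follows. Section~II defines the model and Sec.~III
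states the results. Section~IV reduces the attendance to its mean. Section~V
derives the threshold rule, and Sec.~VI solves for the statistics that the rule
produces. Section~VII discusses the scope of the results.

\section{Model}

A \emph{history} $\mu\in\{0,1\}^m$ lists the last $m$ outcomes, oldest first. A
strategy $a$ assigns an action $a_\mu=\pm1$ to each history, with $+1$ meaning
that the resource is accessed. Each of the $N$ agents draws $s\ge2$ strategies
independently and uniformly, and keeps them. All scores start at zero. At each
step every agent follows a highest-scoring strategy among his own, ties being
broken uniformly at random. Let $A(t)$ be the average action and put
$c=2L/N-1>0$. The outcome is $1$ if $A(t)\le c$, and $0$ (overcrowding)
otherwise. A strategy gains one point if it prescribed $+1$ and the outcome is
$1$, or $-1$ and the outcome is $0$. Otherwise it loses one point.

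A \emph{walk} is an initial history followed by any sequence of outcomes. A
step from history $\mu$ with outcome $b$ uses the \emph{word} $w=\mu b$, of
length $n=m+1$. For an interval $I$ of steps, let $u_w(I)$ count the uses of
$w$, and put
\[
 V_\mu(I)=u_{\mu1}(I)+u_{\mu0}(I),\qquad x_\mu(I)=u_{\mu1}(I)-u_{\mu0}(I).
\]
We write $u(t),V(t),x(t)$ when $I=[0,t)$. The score of strategy $a$ is then
$a\cdot x(t)$. We break ties by adding an independent uniform $(0,1)$ variable
to each score at each decision. The number of zeros in a string is $\zeta$, the
Euclidean norm is $\|\cdot\|$, and $y_+=\max(y,0)$.

Because a walk leaves each history that it enters, $x$ nearly determines $V$.

\begin{lemma}\label{flow}
There is a linear operator $G$, of norm at most $m$ on $\ell^1$, $\ell^2$ and
$\ell^\infty$, such that for every walk and interval,
\begin{equation}\label{eq:flow}
 V(I)=2^{-m}|I|\,\one+Gx(I)+\mathbf r,\qquad\|\mathbf r\|_1\le2m.
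\end{equation}
If $|I|\le2^{m-1}$, then $V(I)\le2|Gx(I)|+2|\mathbf r|$ entrywise. In that
case, for any set $\cU$ of histories, $V(I)\le v'+v''$ with $v',v''\ge0$ and
\begin{equation}\label{eq:split}
 \|v'\|\le2m\|x(I)\one_\cU\|,\qquad
 \|v''\|_1\le2m\big(\|V(I)\one_{\cU^c}\|_1+2\big).
\end{equation}
\end{lemma}

\begin{proof}
For strings $\nu$ of length $m-1$, put $(Pv)_{\nu b}=(v_{0\nu}+v_{1\nu})/2$.
This operator is doubly stochastic, and $P^m$ averages over all histories. The
number of entries into $\nu b$ is $(PV)_{\nu b}+(2b-1)(Px)_{\nu b}$. The vector
of these numbers differs from $V$ by at most $2$ in $\ell^1$. Iterating $m$
times gives Eq.~\eqref{eq:flow}. The second claim holds because $V$ is integer
valued and $2^{-m}|I|\le1/2$. The third follows by splitting $x$.
\end{proof}

\section{Results: resource-driven states at long memory}

Let $\kappa_s$ be the mean of the largest of $s$ independent standard
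Gaussians, so that $\kappa_2=1/\sqrt\pi$. Define $K$ and $\theta$ by
\begin{equation}\label{eq:theta}
 K=\Big(\frac{\kappa_s}{c}\Big)^2=\sum_{i=0}^m\binom mi d_i^2,
 \qquad d_i=\min\{1,(\theta-i)_+\}.
\end{equation}
The sum increases continuously and strictly from $0$ to $2^m$ as $\theta$ runs
over $[0,m+1]$, so $\theta$ is well defined for $K\le2^m$. Put
$T^\theta_w=(\theta-\zeta(w))_+$.

\begin{theorem}\label{main}
Fix $s\ge2$ and $0<\varepsilon<1/2$. There are constants $\delta,C>0$ such that
the following holds for all large $m$. Suppose that
\begin{equation}\label{eq:range}
 2^{\varepsilon m}\le K\le2^{(1-\varepsilon)m},\qquad N\ge K^{1+\varepsilon}.
\end{equation}
Then, with probability at least $1-2^{-m}$ over the strategies and tie-breaks,
for every initial history and every $1\le t\le K^{1+\delta}$,
\[
 \sum_w\left|\frac{u_w(t)}t-\frac{T^\theta_w}{\|T^\theta\|_1}\right|
 \le m^C\Big(\frac Kt\Big)^{1/72}.
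\]
\end{theorem}

In this range the theorem proves, in total variation, both the avoidance of
histories and the dependence on $\zeta$ alone that were observed in
Ref.~\cite{chan}. Let $h_2$ denote the binary entropy in bits.

\begin{corollary}\label{cor}
There is a constant $C'$ such that, on the event of Theorem~\ref{main}, the
following holds for $m^{C'}K\le t\le K^{1+\delta}$. The fraction $p_0$ of
overcrowded rounds is less than $1/2$ and satisfies
\[
 h_2(p_0)=\frac{\log_2K}m+o(1).
\]
The empirical distribution of histories has entropy $\log_2K+O(\log m)$.
\end{corollary}

If $2^m/N$ stays between two positive constants and $L=N/2+N^\gamma$, then
Eq.~\eqref{eq:range} holds with a suitable $\varepsilon$ for every fixed
$\gamma\in(1/2,1)$. The corollary then gives $h_2(p_0)\to2(1-\gamma)$.

The case $m=3$, $s=2$, $N=1001$ simulated in Ref.~\cite{chan} lies outside the
theorem, but it makes a useful comparison. All six states found there with
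highest success rate $w_{max}>1/2$ have word frequencies exactly proportional
to some $T^\theta$. Table~\ref{tab} also lists the values of $L$ that
Eq.~\eqref{eq:theta} assigns to them.

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|c|}
\hline
$w_{max}$ & weights for $\zeta=0,1,2$ & $\theta$ & $L$ from
Eq.~\eqref{eq:theta} & observed range of $L$\\
\hline
$12/17$ & $3:2:1$ & $3$ & 607 & 600--620\\
$17/23$ & $5:3:1$ & $5/2$ & 630 & 620--640\\
$5/6$ & $2:1:0$ & $2$ & 642 & 640--695\\
$6/7$ & $3:1:0$ & $3/2$ & 714 & 695--745\\
$7/8$ & $4:1:0$ & $4/3$ & 745 & 745--755\\
$1$ & $1:0:0$ & $1$ & 783 & 755--1000\\
\hline
\end{tabular}
\caption{The states of Ref.~\cite{chan} at $m=3$, compared with the formulas of
this section.}\label{tab}
\end{table}

The following conventions are used in the proofs. Put $\beta=\varepsilon/4$,
choose $0<\delta_1\le\beta/10$ with $h_2(25\delta_1)\le\varepsilon/2$, and set
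\[
 \delta=\delta_1/100,\qquad t_*=\lfloor K^{1+\delta}\rfloor,\qquad
 \sigma=K^{-\delta_1},\qquad D=\lceil\sigma^{-12}\rceil.
\]
We always take $m$ large, so that $t_*\le\min(K^2,2^{m-2})$. All walks have
length at most $t_*$. Constants may depend on $s$, $\varepsilon$ and any
auxiliary parameters declared fixed. We write $X\lesssim Y$ for $X\le CY$ and
$X\prec Y$ for $X\le m^CY$, and use $O_\prec$ accordingly. An event has
\emph{overwhelming probability} (w.o.p.) if its failure probability is
eventually smaller than every fixed power of $1/K$, uniformly in the walk and
the other data. Lemma~\ref{flow} gives
\begin{equation}\label{eq:V}
 |I|^{1/2}\le\|V(I)\|\prec\|x(I)\|+1.
\end{equation}

Besides the Hoeffding, Chernoff and Berry--Esseen inequalities, we use Esseen's
inequality \cite{esseen}. For a random vector $Z\in\mathbb R^j$, any
$z\in\mathbb R^j$ and any $y>0$, it states that
\begin{equation}\label{eq:esseen}
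 \PP(\|Z-z\|_\infty\le y)\le
 C_j\,y^j\int_{\|\omega\|_\infty\le1/(jy)}|\EE e^{i\omega\cdot Z}|\,d\omega.
\end{equation}

\section{Strategy performance and attendance}

\subsection{Near-ties between two strategies}

Half the score difference of two random strategies is $\xi\cdot x(t)$. Here the
$\xi_\mu$ are independent, equal to $\pm1$ with probability $1/4$ each and to
$0$ otherwise. Histories recur, so the increments of this process are
dependent. The next lemma shows that it nevertheless returns to a given level
hardly more often than a random walk.

\begin{lemma}\label{local}
Fix $0<\eta\le1$. Take a deterministic walk, let $R=\|V\|$ for the whole walk,
and let $1\le r\le R$. Mark steps $t_1<t_2<\dots$ such that
$\|V([t_i,t_{i+1}))\|\ge r$. Then for each real $z$, w.o.p.,
\[
 \Lambda:=\#\{i:|\xi\cdot x(t_i)-z|\le r\}\le K^\eta R/r.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a tree of intervals.} Put $\rho=K^{\eta/10}$ and
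$\rho_1=K^{\eta^2/100}$. For $v\ge0$ define
\[
 \|v\|_*=\min\{\|v'\|+\|v''\|_1/\rho:\ v\le v'+v'',\ v',v''\ge0\}.
\]
Suppose that $V(I)\le v'+v''$. Share $v'$ and $v''$ among disjoint subintervals
$J$ of $I$, entrywise in proportion to $V(J)$. Since $\|\cdot\|^2$ is
superadditive on nonnegative vectors,
\begin{equation}\label{eq:count}
 \#\{J:\|V(J)\|_*\ge y\}\le\frac{4\|v'\|^2}{y^2}+\frac{2\|v''\|_1}{\rho y}.
\end{equation}
The same bound without the factor $\rho$ holds for $\#\{J:\|V(J)\|\ge y\}$.

Let $p\le21/\eta$ be the least integer with $r\rho^p\ge R$, and put
$R_l=r\rho^{p-l}$. The whole walk is the node of level $0$. Cut each node of
level $l<p$ into consecutive children, ending a child as soon as its
$\|V\|_*$ reaches $R_{l+1}$. The last child may be incomplete. A node of level
$l$ then has $\|V\|_*\le2R_l$, and each leaf contains $O(\rho)$ marks. This
settles the case $p=0$, so assume $p\ge1$.

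For a node $I$ of level $l<p$, write $y=R_{l+1}$ and
$\cU=\{\mu:V_\mu(I)\le y\}$. From $\|V(I)\|_*\le2\rho y$ we get
\begin{equation}\label{eq:light}
 \|V(I)\one_\cU\|\lesssim\rho y,\qquad\|V(I)\one_{\cU^c}\|_1\lesssim\rho^2y.
\end{equation}
Indeed, $V\le v'+\min(v'',y)$ on $\cU$, and $V\le4v'^2/y+2v''$ off $\cU$.

Color the histories with colors $0,\dots,p-1$ so that the following holds for
every such node $I$ and every subinterval $I'$:
\begin{quote}
if $\|x(I')\one_\cU\|\ge my$, then color $l$ carries at least a fraction
$1/(2p)$ of $\|x(I')\one_\cU\|^2$.
\end{quote}
A random coloring works. The entries are at most $y$ in modulus, so each
requirement fails with probability at most $e^{-m^2/(8p)}$, and there are
$K^{O(1)}$ requirements. Fix such a coloring. For $t\in I$, let $Y_l(t)$ be the
restriction of $x([\min I,t))$ to the histories of color $l$ in $\cU$. Put
$Z_l(t)=\xi\cdot Y_l(t)$.

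\emph{Step 2: one node.} Choose a step $t_J$ in each child $J$ of $I$, and real
numbers $z_J$. We claim that w.o.p.
\begin{equation}\label{eq:node}
 \#\{J:|Z_l(t_J)-z_J|\le m^2y\}\le\rho\rho_1.
\end{equation}

Fix $j$ and a subspace $S$ of dimension at most $j$. For
$y\le h\lesssim\rho y$, list in time order the points $Y_l(t_J)$ within
distance $h$ of $S$. Start a new cluster whenever a point lies at least $4h$
from the first point of the current cluster. An increment between the first
points of successive clusters has a projection on $S$ of norm at least $2h$.
The entrywise moduli of these increments sum to at most $V(I)\one_\cU$. Testing
against an orthonormal basis of $S$ shows that the norms of the projections sum
to at most $j\|V(I)\one_\cU\|$. Hence there are $O(\rho y/h)$ clusters.

Let $I'$ run from the first to the last point of a cluster. The coloring gives
$\|x(I')\one_\cU\|\prec h$. By Eqs.~\eqref{eq:split} and \eqref{eq:count}, the
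cluster has
\[
 O_\prec\big(h^2/y^2+\|V(I')\one_{\cU^c}\|_1/(\rho y)\big)
\]
points. Summing over clusters with Eq.~\eqref{eq:light}, we find
$O_\prec(\rho h/y)$ points within distance $h$ of $S$. All the points have norm
$O(\rho y)$, so a sum over dyadic $h$ gives
\begin{equation}\label{eq:dist}
 \sum_J\min\{1,\,y/\mathrm{dist}(Y_l(t_J),S)\}\prec\rho.
\end{equation}

Now let $Y^1,\dots,Y^j$ be any of these points, with Gram matrix $\Gamma$. On
the domain in Eq.~\eqref{eq:esseen}, all entries of $\sum_i\omega_iY^i$ have
modulus at most $1$. The characteristic function of $(\xi\cdot Y^i)_i$ is
therefore at most $\exp(-\omega^{\mathsf T}\Gamma\omega/4)$ there. It follows
that
\[
 \PP(|\xi\cdot Y^i-z_i|\le y\ \text{for all }i)
 \lesssim\frac{y^j}{\det(\Gamma+y^2\,\mathrm{Id})^{1/2}}
 \le\prod_{i=1}^j\min\{1,\,y/\mathrm{dist}(Y^i,S_{i-1})\},
\]
where $S_{i-1}$ is the span of the earlier points. Sum successively over
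$Y^j,\dots,Y^1$, using Eq.~\eqref{eq:dist}. The count with radius $y$ then has
$j$th moment $O_\prec(\rho^j)$. Since $j$ is arbitrary, Markov's inequality and
a cover by $O(m^2)$ intervals of radius $y$ give Eq.~\eqref{eq:node}.

\emph{Step 3: all levels.} Let $X_l(t)$ be the contribution of color $l$ to
$\xi\cdot x(t)$. Fix $Q$. Let $\cE=\bigcap_l\cE_l$ have probability at least
$K^{-Q}$, where $\cE_l$ depends only on the variables of color $l$. For a node
$I$ of level $l$, let $\cF_I$ be generated by $X_l(\min I)$ and the $\xi_\mu$
of color $l$ outside $\cU$. Then $X_l(t)-Z_l(t)$ is $\cF_I$-measurable for
$t\in I$. Put
\[
 q_l(t)=\EE\Big[\max_{z'}\PP\big(|Z_l(t)-z'|\le m^2R_{l+1}
 \,\big|\,\cF_I,\cE_l\big)\,\Big|\,\cE_l\Big].
\]
The sum $\sum_J\max_{t\in J}q_l(t)$ over the children of $I$ is the
expectation, given $\cE_l$, of a count as in Eq.~\eqref{eq:node} with
$\cF_I$-measurable centers. Once the variables outside $\cU$ are fixed, the
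centers depend only on $X_l(\min I)$, which has $O(K^2)$ possible values. So
Eq.~\eqref{eq:node} still holds w.o.p., and
\begin{equation}\label{eq:q}
 \sum_J\max_{t\in J}q_l(t)\le2\rho\rho_1.
\end{equation}

By Hoeffding's inequality, w.o.p.\ $|Z_l(t)|\le mR_l$ for all $l$ and $t$. In
that case $|\xi\cdot x(t)-z|\le r$ implies
\[
 |Z_0(t)+\dots+Z_l(t)-z'|\le m^2R_{l+1}\qquad(0\le l<p),
\]
where $z'$ is determined by the fields $\cF_I$ of the nodes containing $t$.
Given these fields and $\cE$, the $Z_l(t)$ are independent. Integrating them
out from last to first gives
\[
 \PP(|\xi\cdot x(t)-z|\le r\mid\cE)\le\prod_lq_l(t)+K^{-2}.
\]
Summing over the tree with Eq.~\eqref{eq:q}, we obtain
$\EE[\Lambda\mid\cE]\lesssim\rho(2\rho\rho_1)^p$. Hence
$\EE[\Lambda\mid\cE]\le\Lambda_0:=K^{\eta/2}R/r$.

The event that $j$ specified marks all count towards $\Lambda$ is a disjoint
union of $K^{O(1)}$ events of the form $\bigcap_l\cE_l$: specify every $X_l$ at
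these marks. Those of probability less than $K^{-Q}$ contribute negligibly when
$Q$ is large. Thus $\EE\Lambda^{j+1}\le\Lambda_0\EE\Lambda^j+1$ for every fixed
$j$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Attendance in a finite population}

Any walk can be presented to an agent, who scores his strategies along it and
takes actions $\alpha(\tau)$. A \emph{signed walk} is a walk with a sign
$\varphi_\tau=\pm1$ attached to each step.

\begin{lemma}\label{agent}
Fix $0<\eta\le1$ and take a signed walk. W.o.p.\ the strategies of a random
agent are such that, for all integer initial scores and all tie-breaks,
\[
 \Big|\sum_\tau\varphi_\tau\alpha(\tau)\Big|\le K^\eta\|V\|.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, w.o.p.\ both $|a\cdot x(I)|$ and
$|\sum_{\tau\in I}\varphi_\tau a_{\mu(\tau)}|$ are at most $m\|V(I)\|$, for
every interval $I$ and every strategy $a$ of the agent. Divide the walk into
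maximal \emph{runs} during which he uses one strategy. It suffices to show that
$\sum_{\rm runs}\|V(\mathrm{run})\|\prec K^{\eta/2}\|V\|$.

For dyadic $1\le r\le\|V\|$, cut the walk into blocks, ending each as soon as
its $\|V\|$ reaches $r$. Runs of norm greater than $r+1$ start in distinct
blocks. For $r=1$ all runs do. When a run other than the first starts, two
scores differ by at most $2$. At the start of the block they therefore differed
by $O(mr)$. Apply Lemma~\ref{local} to the block starts, for each pair of
strategies and each of the $K^{O(1)}$ relevant initial differences. It bounds
the number of these runs by $O_\prec(K^{\eta/2}\|V\|/r)$. Summing over $r$
proves the lemma.
\end{proof}

Let $g_\mu(x)$ be the mean action at history $\mu$ of a freshly drawn agent
whose scores are $a\cdot x$. In the actual game, put
$e(\tau)=A(\tau)-g_{\mu(\tau)}(x(\tau))$.

\begin{proposition}\label{lln}
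With probability at least $1-2^{-m}$, for every initial history and all
$t\le t_*$,
\[
 \sum_{\tau<t}|e(\tau)|\le K^{-\beta}\big(\|x(t)\|+1\big).
\]
\end{proposition}

\begin{proof}
Take $\eta=\varepsilon/100$. Call an agent \emph{rough} for a signed walk if
the conclusion of Lemma~\ref{agent} fails for him. This has probability at most
$K^{-4}$, and never happens for a single step. There are $2^m4^W$ signed walks
of length $W$. By Chernoff's inequality, except with probability $2^{-m-2}$,
every signed walk has at most $6NK^{-4}+3W+2m+2$ rough agents.

Sample the tie-breaking variables in advance. For a fixed signed walk of length
$t$, the sums $Z_i=\sum_\tau\varphi_\tau\alpha_i(\tau)$ of the $N$ agents are
independent. Their common mean is
$\sum_\tau\varphi_\tau g_{\mu(\tau)}(x(\tau))$. Let $Z_i'=0$ if agent $i$ is
rough, and $Z_i'=Z_i$ otherwise. By Hoeffding's inequality and a union bound,
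except with probability $2^{-m-2}$,
\[
 \Big|\sum_i(Z_i'-\EE Z_i')\Big|\lesssim K^\eta\|V\|\sqrt{N(t+m)}
\]
for all signed walks. Also $\EE|Z_i-Z_i'|\le tK^{-4}$.

For a rough agent, bisect the walk repeatedly, stopping at the intervals for
which he is not rough. Each contributes at most $K^\eta\|V\|$ to $|Z_i|$. Their
number is at most twice the number of intervals in the bisection tree for which
he is rough. Summing the bound of the first paragraph over that tree gives
$\sum_i|Z_i-Z_i'|\prec K^\eta\|V\|\,t(1+NK^{-4})$. Since
$t/N\le K^{-3\varepsilon/4}$, we conclude that
\[
 \Big|\frac1N\sum_i(Z_i-\EE Z_i)\Big|\prec K^{\eta-3\varepsilon/8}\|V\|
\]
for all signed walks. Apply this to the walk produced by the game, with
$\varphi_\tau$ the sign of $e(\tau)$, and use Eq.~\eqref{eq:V}.
\end{proof}

\subsection{Mean attendance}

Fix $\mu$ and an integer vector $x$. For the strategies $a^1,\dots,a^s$ of a
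random agent, let $S_i$ be $\sum_{\nu\ne\mu}a^i_\nu x_\nu$ plus the
tie-breaking variable. Put
\[
 Y=\max_{i:\,a^i_\mu=1}S_i-\max_{i:\,a^i_\mu=-1}S_i,
\]
with $\max\emptyset=-\infty$. The law of $Y$ is symmetric and has no finite
atoms. Let $H(v)=\PP(0<Y<v)$ for $v\ge0$, extended to an odd function. The
agent takes action $+1$ exactly when $Y+2x_\mu>0$, so
\[
 g_\mu(x)=2H(2x_\mu).
\]

\begin{lemma}\label{mean}
(a) There is $c_1>0$ such that $H(v)\ge c_1\min(1,v/X)$ whenever $v>0$ and
$X\ge\max(1,\|x\|)$.

(b) Suppose that $1\le B\lesssim K^\delta$, $|x_\mu|\le B$ and
$\sqrt K\lesssim\|x\|\le K^2$. Suppose also that the coordinates of modulus
greater than $B$ have total norm at most $\sigma^2\|x\|$. Let each of the
values $\ell,\ell'\in[0,B]$, possibly equal, be taken by at least $D$
coordinates. Then
\[
 2H(\ell+\ell')=\frac{\kappa_s}{\|x\|}
 \Big(\frac{\ell+\ell'}2+O(B\sigma^2)\Big).
\]
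Moreover, $|H(2\ell\pm v)-H(2\ell)|\ge H(v)/2$ for $v\ge1$.
\end{lemma}

\begin{proof}
(a) By Chebyshev's inequality, $S_1$ lies between its median and $CX$ with
probability at least $1/4$. Divide this range into $O(1+X/v)$ cells of length
$v$. By Cauchy--Schwarz, $S_1$ and $S_2$ lie in a common cell with probability
$\gtrsim\min(1,v/X)$. Independently, with constant probability, all other $S_i$
are below the median and $a^1_\mu\ne a^2_\mu$. Then $|Y|<v$.

(b) Each $S_i$ contains $\ell$ times a sum of $D-1$ independent signs. Adjacent
values of that sum have probabilities in ratio $1+O(D^{-1/3})$, outside a set
of probability $\exp(-\Omega(D^{1/3}))$. Shift by $2\ell$ those $S_i$ with
$a^i_\mu=1$. For every interval $I$ we obtain
\begin{equation}\label{eq:period}
 \PP(Y\in I\pm2\ell)=(1+O(\sigma^4))\PP(Y\in I)+O(K^{-10}).
\end{equation}
Together with (a), this proves the last assertion. Now let
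$Q=\lceil\sigma^{-2}\rceil$ and $v=\ell+\ell'$. Apply Eq.~\eqref{eq:period},
for $\ell$ and $\ell'$, to the translates of $(-v,v)$ by multiples of $2v$:
\begin{equation}\label{eq:long}
 H((2Q+1)v)=(2Q+1)(1+O(\sigma^2))H(v)+O(K^{-9}).
\end{equation}

It remains to evaluate the left side. In each $S_i$, replace the contribution
of the coordinates of modulus at most $B$ by a Gaussian with the same standard
deviation $\varsigma=(1+O(\sigma^2))\|x\|$. Since $Y$ is monotone in each
$S_i$, the Berry--Esseen inequality shows that $H$ changes by $O(B/\|x\|)$. The
density of $Y/\varsigma$ is now a Lipschitz function of its argument and of the
remaining summands divided by $\varsigma$. These have mean modulus
$O(\sigma^2)$, and $QB/\varsigma=O(\sigma^2)$.

When all these quantities vanish, the density equals $\kappa_s/4$. To see this,
give strategy $i$ the score $G_i+a^i_\mu y$, with $G_i$ standard Gaussian. The
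derivative of the mean action at $y=0$ is four times the density. It also
equals $\sum_i\EE[G_i;\,G_i\text{ is largest}]=\kappa_s$. Therefore
\[
 H((2Q+1)v)=\frac{(2Q+1)v\kappa_s}{4\|x\|}(1+O(\sigma^2))+O(B/\|x\|),
\]
and Eq.~\eqref{eq:long} gives the result.
\end{proof}

\section{A common threshold in history space}

From now on we work on the event of Proposition~\ref{lln}, and the argument is
deterministic. Put $f(t)=\|x(t)\|/\sqrt K$, so that $\kappa_s/\|x\|=c/f$. The
function $f$ changes by at most $K^{-1/2}$ per step. Let $\tau_0=0$, and let
$\tau_j$ be the first time at which $f\ge j-\sigma$. \emph{Stage} $j$ is the
interval $[\tau_j,\tau_{j+1})$. This section proves the following rule.

\begin{proposition}\label{band}
There are a constant $C_0$ and a set $\cX$ of histories, with
\begin{equation}\label{eq:X}
 \|V(t_*)\one_\cX\|_1\le\|V(t_*)\one_\cX\|^2\le K^{1-\beta/2},
\end{equation}
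such that the following holds up to time $t_*$. In stage $j$ we have
$|f-j|\le1$. Every $\mu\notin\cX$ has $0\le x_\mu\le j+C_0$, and is followed by
outcome $0$ only if $x_\mu\ge j-C_0$.
\end{proposition}

\subsection{Exceptional histories}

Let $F=\max(1,\max_{t\le t_*}f(t))$ and $X=F\sqrt K$. Then
$\sum_{\tau<t_*}|e(\tau)|\le2K^{-\beta}X$. By Lemma~\ref{mean}(a), $g_\mu$ has
the sign of $x_\mu$ and modulus at least $2c_1|x_\mu|/X$. Hence, for a large
constant $C_1$, any step that increases $|x_\mu|$ from a value at least $C_1F$
has $|e|\ge c_1|x_\mu|/X>c$. Put $B=\lceil4C_1F\rceil$. Summing over such steps
shows that at all times
\begin{equation}\label{eq:heavy}
 \sum_{\mu:\,|x_\mu|>B}x_\mu^2\lesssim K^{1-\beta}F^2.
\end{equation}
Thus $\|x\|^2\le Bt_*+O(K^{1-\beta}F^2)$, which gives $F,B\lesssim K^\delta$.

Let $\cX$ be the set of histories at which some step has $|e|>\sigma^2c$. Then
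$|\cX|\lesssim K^{1-\beta}F\sigma^{-2}$. By Lemma~\ref{flow} and
Eq.~\eqref{eq:heavy}, $V(t_*)$ is at most $2mB$ plus a vector of squared norm
$O_\prec(K^{1-\beta}F^2)$. This proves Eq.~\eqref{eq:X}.

Call the histories outside $\cX$ \emph{ordinary}, and call $x_\mu$ the
\emph{level} of $\mu$. Since $g_\mu=0$ at level $0$, ordinary histories stay at
levels in $[0,B]$. Let $n_\ell$ count the ordinary histories at level $\ell$,
and define $n_{\ge\ell}$ similarly. Call $\ell$ \emph{populous} if
$n_\ell\ge D$. Level $0$ is always populous, because most histories are never
visited.

At an ordinary history $\mu$, Lemma~\ref{mean} and the monotonicity of $H$ give
two rules, for a large constant $C_2$.
\begin{itemize}
\item[(R1)] Let $y$ be a populous level or the midpoint of two populous levels.
If $x_\mu\ge y>f+\sigma$, the outcome is $0$. If $x_\mu\le y<f-\sigma$, it is
$1$.
\item[(R2)] Let $\ell$ be populous with $|\ell-f|\le2$. If $x_\mu\ge\ell+C_2$,
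the outcome is $0$. If $x_\mu\le\ell-C_2$, it is $1$.
\end{itemize}
When $f$ is below a sufficiently small constant, part (a) shows that the
outcome is $0$ exactly when $x_\mu\ge1$, which implies both rules. Otherwise
part (b) applies, by Eq.~\eqref{eq:heavy}. In each case $g_\mu$ then lies on
the stated side of $c$ by at least $c\sigma/(2f)>\sigma^2c$.

\subsection{The threshold persists}

We prove three statements by induction on time. At a time $\tau$ in stage $j$:
\begin{itemize}
\item[(i)] If $j\ge1$, then $f>j-1+\sigma$.
\item[(ii)] If $f\ge j+1/4$, then $n_{\ge j}\ge10DB$.
\item[(iii)] The next step does not move an ordinary history up into a populous
level $\ell\ge j+2$, or down into a populous level $\ell\le j-2$.
\end{itemize}

We first draw two consequences from (iii) at earlier times. For $\ell\ge j+2$,
the count $n_{\ge\ell}$ has increased only when $n_\ell<D$. Its maximum so far
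therefore exceeds that of $n_{\ge\ell+1}$ by at most $D$. Hence
\begin{equation}\label{eq:up}
 n_{\ge j+2}(\tau)\le DB,\qquad n_{\ge j+1}(\tau_j)\le DB.
\end{equation}
The same counting applies downwards. For $\tau'\in[\tau_j,\tau]$ and
$\ell\le j-1$, at most $DB$ ordinary histories have
$x_\mu(\tau')\ge\ell>x_\mu(\tau)$. In particular,
\begin{equation}\label{eq:down}
 x_\mu(\tau)\ge\min\{x_\mu(\tau'),j-1\}
 \quad\text{for all but $DB^2$ ordinary }\mu.
\end{equation}
For $j\ge1$, statement (ii) at time $\tau_j-1$ gave $n_{\ge j-1}\ge10DB$. These
bounds therefore show that one of the levels $j-1,j,j+1$ is populous at time
$\tau$. This is also true for $j=0$.

\emph{Proof of (i).} Suppose that $f(\tau)\le j-1+\sigma$, and put
$y=(1-1/j)x(\tau_j)$. Then $\|x(\tau)\|^2-\|y\|^2\lesssim B\sigma K$. By
Eqs.~\eqref{eq:X}, \eqref{eq:up} and \eqref{eq:down}, we have
$x(\tau)\ge y\ge0$ outside a set on which both vectors have squared norm
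$O(\sigma K)$. So $z=x(\tau)-y$ satisfies $\|z\|^2\lesssim B\sigma K$. Its
entries are multiples of $1/j$, whence $\|z\|_1\lesssim B^2\sigma K$.

By Eq.~\eqref{eq:flow}, the vector $v=V(\tau)-(1-1/j)V(\tau_j)$ is within
$o(K)$ of a constant vector in $\ell^1$. It vanishes on at least half of the
histories, so $\|v\|_1=o(K)$. On the other hand, $v\ge|x(\tau_j)|/j$. All but
$o(K)$ of $\|x(\tau_j)\|^2\ge(j-\sigma)^2K$ comes from entries in $[0,j]$.
Hence $\|v\|_1\ge K/2$, a contradiction.

\emph{Proof of (ii).} The case $j=0$ is trivial. Otherwise choose $\tau'$ in
stage $j$ such that $f\ge j+1/8$ on $[\tau',\tau]$ and
$f(\tau')\le j+1/8+K^{-1/2}$. Suppose first that $n_{\ge j}<11DB$ throughout
this interval.

The quantity $\|x\|^2$ grows by at least $K/4$ over the interval. An ordinary
step changes it by $O(B)$, so Eq.~\eqref{eq:X} gives $\tau-\tau'\gtrsim K/B$.
Cut the interval into windows $I$ of length $D^2$, leaving a negligible
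remainder. By Eq.~\eqref{eq:down}, applied at the ends of $I$, the negative
part of $x(I)$ satisfies
\[
 \|x(I)_-\|_1\le12DB^3+\|V(I)\one_\cX\|_1.
\]
Let $\mathsf Q$ be the Markov kernel on histories that appends a $0$ to $\mu$
with probability $\min\{1/2,u_{\mu0}(I)/V_\mu(I)\}$, or $1/2$ if $V_\mu(I)=0$.
Then $\|V(I)\mathsf Q-V(I)\|_1\le\|x(I)_-\|_1+2$. Since every zero has
probability at most $1/2$, we also have
$(V(I)\mathsf Q^m)_\mu\le D^22^{-\zeta(\mu)}$. As $V$ is integer valued, at
most $2m(\|x(I)_-\|_1+2)$ steps of $I$ start from histories with
$2^\zeta\ge2D^2$. Summed over the windows, this is $o(\tau-\tau')$.

The remaining histories have $\zeta\le25\delta_1m$, so there are at most
$K^{1/2}$ of them. They receive at most
$K^{1/4}\|V(t_*)\|\prec K^{3/4}F$ visits, which is again $o(\tau-\tau')$. This
is a contradiction.

Therefore $n_{\ge j}\ge11DB$ at some time in $[\tau',\tau]$. From then on, as
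long as $n_{\ge j}\ge10DB$, level $j$ or $j+1$ is populous by
Eq.~\eqref{eq:up}. Rule (R1), with $y=j$ or $y=(\ell+j+1)/2$ respectively,
forbids a move down into a populous level $\ell\le j-1$. By the counting above,
at most $DB$ of the $11DB$ histories can be below level $j$. This proves (ii).

\emph{Proof of (iii).} Let $\ell\ge j+2$ be populous. If level $j+1$ is
populous, apply (R1) with $y=j+1$. If level $j$ is, take $y=(j+\ell)/2$. If
neither is, then level $j-1$ is populous, and $f<j+1/4$ by (ii) and
Eq.~\eqref{eq:up}. In this case take $y=(j-1+\ell)/2$. Each choice gives
$\ell-1\ge y>f+\sigma$, so no history moves up into $\ell$.

Now let $\ell\le j-2$ be populous. If level $j-1$ or $j$ is populous, take
$y=j-1$ or $y=(\ell+j)/2$ respectively, and use (i). If neither is, then level
$j+1$ is populous. Equations~\eqref{eq:up} and \eqref{eq:down} then give
$x(\tau)\ge x(\tau_j)$ at all but $O(DB^2)$ ordinary histories, so $f>j-1/4$.
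In this case take $y=(\ell+j+1)/2$. Each choice gives $\ell+1\le y<f-\sigma$,
so no history moves down into $\ell$.

This completes the induction. Throughout stage $j$ we have $|f-j|\le1$, and one
of the levels $j-1,j,j+1$ is populous. Rule (R2) now yields
Proposition~\ref{band}.\hfill$\square$

\section{The $\zeta_{max}>1$ states}

With a sharp and fixed threshold, a history at the threshold would alternate
between its two exits. This is the rule of an Eulerian walker \cite{priezzhev},
and what follows is analogous to the shape theorems for rotor-router
aggregation \cite{levineperes}. Here, however, the threshold rises and
histories may lag behind it, so we give a direct argument.

Only $O_\prec(K)$ words are used up to time $t_*$. Indeed, any fixed number of
initial stages lasts $O_\prec(K)$ steps, by Eq.~\eqref{eq:V}. For larger $j$,
an ordinary history that produces a zero in stages $j,\dots,2j-1$ stays at
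level at least $j/2$ afterwards. Since $\|x\|\lesssim j\sqrt K$, there are
$O(K)$ such histories. Summing over dyadic $j$ and adding $\cX$, we find that
$O_\prec(K)$ histories ever produce a zero. After the first $n$ steps, every
word used other than $1\dots1$ is determined by the history that produced its
last zero and by the position of that zero. The claim follows.

Write $\theta=k+\vartheta$, with $k$ an integer and $0<\vartheta\le1$. Let
$i_1$ be the least index for which $\binom m{i_1}$ is at least twice the sum of
$K$ and the number of words used. By Eq.~\eqref{eq:range},
\begin{equation}\label{eq:layers}
 k\le i_1<m/2,\qquad\sum_{i\le i_1}\binom ni\prec K,\qquad
 K\prec\binom mi\quad(k-1\le i\le i_1).
\end{equation}

\subsection{Bit-string statistics}

We first treat a fixed threshold $\lambda>0$. Let $v\ge0$ be a function
supported on the words used. Its flow into history $\mu$ is
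$S_\mu=v_{0\mu}+v_{1\mu}$. The threshold rule would send this flow out as
\[
 v^*_{\mu0}=\tfrac12(S_\mu-\lambda)_+,\qquad v^*_{\mu1}=S_\mu-v^*_{\mu0}.
\]

\begin{lemma}\label{static}
Let $E=\|v-v^*\|$ and $E_1^2=E(E+\|v\|+\lambda\sqrt K)$. Then
$\|v-\lambda T^{\theta'}\|\prec E_1$ for some $\theta'\in[0,i_1]$.
\end{lemma}

\begin{proof}
Consider $\mathcal H(v)=\sum_w(v_w^2+2\lambda\zeta(w)v_w)$. On $p\ge0$, the
function $p^2+(S_\mu-p)^2+2\lambda p$ is minimized at $p=v^*_{\mu0}$, and
exceeds its minimum by at least $2(p-v^*_{\mu0})^2$. Group the words of $v$ by
the history they enter, and those of $v^*$ by the history they leave. This
gives
\[
 \sum_{\mu,b}(v_{b\mu}-v^*_{\mu b})^2\le\mathcal H(v)-\mathcal H(v^*)\prec E_1^2,
\]
where the last step uses that the supports have size $O_\prec(K)$. Thus cyclic
rotation of the letters changes $v$ by $O_\prec(E_1)$.

We have $v^*_{\mu0}=(v^*_{\mu1}-\lambda)_+$ exactly. By rotation, changing a
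$1$ to a $0$ at any given position replaces $v$ by $(v-\lambda)_+$, up to
$O_\prec(E_1)$ in $\ell^2$. Two distinct words related by a transposition arise
in this way from a common word. So transpositions change $v$ by $O_\prec(E_1)$,
and so do all permutations of the positions. Averaging over permutations, we
find numbers $U_i\ge0$ with
\[
 \sum_w(v_w-U_{\zeta(w)})^2+\sum_{i=0}^m\binom mi\Delta_i^2\prec E_1^2,\qquad
 \Delta_i=|U_{i+1}-(U_i-\lambda)_+|.
\]

For $i_1\le i\le n-i_1$, the function $v$ vanishes on at least half of the
words with $i$ zeros. Hence $\binom niU_i^2\prec E_1^2$. The same bound follows
for larger $i$, since $U_{i+1}\le U_i+\Delta_i$ and the binomial coefficients
decrease there. We may therefore set $U_i=0$ for $i\ge i_1$, and the last
display remains true.

Let $i_0$ be the least index such that $U_i\le\lambda$ for all $i\ge i_0$, and
put $\theta'=i_0+U_{i_0}/\lambda$. For $i>i_0$ we have $U_i=\Delta_{i-1}$. For
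$i<i_0$ we claim that
\[
 |U_i-\lambda(\theta'-i)|\prec\sum_{i\le l<i_0}\Delta_l.
\]
If $U_l>\lambda$ for all $l$ in this range, this follows by telescoping.
Otherwise the largest $l$ in the range with $U_l\le\lambda$ has
$\Delta_l>\lambda$. Both terms on the left are then at most
$(n+1)\lambda+\sum_l\Delta_l$, which suffices. The binomial coefficients
increase up to $i_1$, so the lemma follows.
\end{proof}

To remove the lag, we replace each word count by its least concave majorant as
a function of the stage number. Write $M(t)=j+1$ when $t$ is in stage $j$.

\begin{proposition}\label{mixture}
Let $t\le t_*$, $M=M(t)$ and $p=\lceil M^{1/3}\rceil$. There are
$\theta_1,\dots,\theta_p\in[0,i_1]$ such that
\[
 \Big\|u(t)-\frac Mp\sum_{a=1}^pT^{\theta_a}\Big\|\prec\sqrt K\,M^{11/12}.
\]
\end{proposition}

\begin{proof}
In this proof, set $\tau_M=t$. For an ordinary history $\mu$, write
$V_j=V_\mu(\tau_j)$. Proposition~\ref{band} gives an approximate form of
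Skorokhod's reflection formula:
\begin{equation}\label{eq:reflect}
 u_{\mu0}(\tau_j)=Z_j+O(1),\qquad Z_j=\tfrac12\max_{0\le i\le j}(V_i-i).
\end{equation}
The lower bound follows from $x_\mu(\tau_i)\le i+C_0$. For the upper bound,
take $i$ such that the last zero at $\mu$ before $\tau_j$ occurred in stage
$i-1$.

Let a hat denote the least concave majorant on $[0,M]$ of a sequence indexed by
$j$. Let $y_\mu$ maximize $V_j-j$. Then $\hat Z(y)=(\hat V(y)-y)/2$ for
$y\le y_\mu$, and $\hat Z$ is constant afterwards. Equivalently,
\begin{equation}\label{eq:slope}
 \hat Z'=\tfrac12(\hat V'-1)_+ .
\end{equation}
The function $\hat V-\hat Z$ is concave and dominates $V_j-Z_j$. It equals
$V_j-Z_j$ wherever $\hat V(j)=V_j$, and is linear between such points. So it is
the least concave majorant of $V_j-Z_j$. Hence
\[
 \hat u_{\mu0}=\hat Z_\mu+O(1),\qquad
 \hat u_{\mu1}=\hat V_\mu-\hat Z_\mu+O(1).
\]
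These errors vanish for unvisited histories. With the same definitions, they
are $O(V_\mu(t))$ for $\mu\in\cX$. By Eq.~\eqref{eq:X}, their $\ell^1$ norm and
squared $\ell^2$ norm are $O_\prec(K)$.

Next fix $y$ and put
$\partial_\mu=\hat u_{0\mu}(y)+\hat u_{1\mu}(y)-\hat V_\mu(y)$. A sum of
concave majorants is a concave majorant of the sum. Thus $\partial_\mu\ge-1$,
and $\partial_\mu\ge0$ if $\mu$ is unvisited. Every word enters one history and
leaves one, so the last display gives $\sum_\mu\partial_\mu\prec K$. Therefore
$\|\partial\|_1\prec K$. Also $|\partial_\mu|\le V_\mu(t)+1$. By
Lemma~\ref{flow} and Proposition~\ref{band}, $V(t)$ is at most $O(mM)$ plus a
vector of squared norm at most $K$. It follows that $\|\partial\|^2\prec KM$.

Divide $[0,M]$ into $p$ pieces of length $\lambda=M/p$. Let $v^a\ge0$ be the
increment of $\hat u$ over the $a$th piece, so that $u(t)=\sum_av^a$. By
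Eq.~\eqref{eq:slope}, the increments over a piece satisfy
$\Delta\hat Z_\mu=(\Delta\hat V_\mu-\lambda)_+/2$, unless $y_\mu$ lies inside
the piece. In that case the discrepancy is at most $\lambda/2$. If this happens
for $N_a$ histories in piece $a$, then $\sum_aN_a\prec K$. Consequently
$E^a=\|v^a-(v^a)^*\|$ satisfies
\[
 E^a\prec\sqrt{KM}+\lambda\sqrt{N_a},\qquad\sum_aE^a\prec\sqrt K\,M^{5/6}.
\]
Concavity gives $v^a\le u(t)/a$, so $\sum_a\|v^a\|\prec\sqrt K\,M$. Apply
Lemma~\ref{static} to each $v^a$. By Cauchy--Schwarz, the errors sum to
$O_\prec(\sqrt K\,M^{11/12})$.
\end{proof}

\subsection{The radius selected by the resource level}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $t\le t_*$. Put $M=M(t)$, $\omega=M^{11/12}$ and $\ell=M^{17/18}$. For each
$\tau\le t$, let $U_i(\tau)$ be the value, on words with $i$ zeros, of the
approximation in Proposition~\ref{mixture}. Put $X_i=U_i-U_{i+1}$. The
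$X_i(\tau)$ lie in $[0,M(\tau)]$, are nonincreasing in $i$, and vanish for
$i\ge i_1$. The vector $x(\tau)$ is within $O_\prec(\sqrt K\omega)$ of
$(X_{\zeta(\mu)}(\tau))_\mu$. Since $f(\tau)=M(\tau)+O(1)$,
\begin{equation}\label{eq:norm}
 \sum_i\binom miX_i(\tau)^2=KM(\tau)^2+O_\prec(KM\omega).
\end{equation}

Let $i\in\{k-1,k\}$, and suppose that $X_i(\tau)\ge M(\tau)-O_\prec(\ell)$. By
monotonicity and Eq.~\eqref{eq:norm},
\[
 \sum_{l>i}\binom mlX_l(\tau)^2\le
 M(\tau)^2\Big[K-\sum_{l\le i}\binom ml\Big]+O_\prec(KM\ell).
\]
The bracket is at most $0$ for $i=k$, and equals $\binom mk\vartheta^2$ for
$i=k-1$. By Eq.~\eqref{eq:layers}, the two cases give respectively
\begin{equation}\label{eq:cap}
 U_{k+1}(\tau)\prec M^{35/36},\qquad
 X_k(\tau)\le\vartheta M+O_\prec(M^{35/36}).
\end{equation}

Now take any $t'\le t$, and divide $[0,t']$ into $O(M/\ell)$ intervals, each
meeting $O(\ell)$ stages. Call an interval \emph{active} if $U_{i+1}$ increases
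over it by more than $m^C\omega$, where $C$ is large. Apply Chebyshev's
inequality at both ends of an active interval to the histories with $i$ zeros.
By Eqs.~\eqref{eq:X} and \eqref{eq:layers}, one of them is ordinary, produces a
zero during the interval, and has $x_\mu=X_i+O_\prec(\omega)$ at its end
$\tau$. Proposition~\ref{band} then gives
$X_i(\tau)\ge M(\tau)-O_\prec(\ell)$, so Eq.~\eqref{eq:cap} applies at $\tau$.

After the last active interval, or from time $0$ if there is none, $U_{i+1}$
grows by $O_\prec(M\omega/\ell)=O_\prec(M^{35/36})$. The case $i=k$ therefore
gives $U_{k+1}(t')\prec M^{35/36}$ for all $t'\le t$. Since $U_k=X_k+U_{k+1}$,
the case $i=k-1$ then gives $U_k(t)\le\vartheta M+O_\prec(M^{35/36})$. Thus
\[
 X_i(t)\le Md_i+O_\prec(M^{35/36})\qquad\text{for all }i.
\]

Put $X_i'=\min(X_i(t),Md_i)$. Equations~\eqref{eq:theta} and \eqref{eq:norm}
give
\[
 \sum_i\binom mi(Md_i-X_i')^2\le KM^2-\sum_i\binom mi(X_i')^2\prec KM^{71/36}.
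\]
Now $U_i-M(\theta-i)_+=\sum_{l=i}^{i_1}(X_l-Md_l)$, and the binomial
coefficients increase on this range. Hence
$\|u(t)-MT^\theta\|\prec\sqrt K\,M^{71/72}$. The supports have size
$O_\prec(K)$, so
\[
 \|u(t)-MT^\theta\|_1\prec KM^{71/72}.
\]
Finally, $K\le\|T^\theta\|_1\prec K$, which gives $t\prec KM$. Normalizing both
vectors leaves an error $O_\prec(M^{-1/72})=O_\prec((K/t)^{1/72})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose $C'$ so that the error in Theorem~\ref{main} is at most $1/m$.
Equation~\eqref{eq:theta} gives $\binom m{k-1}\le K\le\sum_{i\le k}\binom mi$.
So $h_2(\theta/m)=m^{-1}\log_2K+o(1)$, and $\theta/m$ stays away from $0$ and
$1/2$. Under the weights $T^\theta$, the ratio $\zeta/n$ is therefore
concentrated at $\theta/m$. Its empirical mean is $p_0+O(m/t)$, which proves
the first claim.

The limiting distribution of histories has support of size $O_\prec(K)$ and
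probabilities $O_\prec(1/K)$. Its entropy is thus $\log_2K+O(\log m)$. An error
$1/m$ in total variation changes the entropy by $O(1)$.
\end{proof}

\section{Discussion}

We have determined the outcome statistics of the finite, disordered B-A-R model
at long memory, in the range of Eq.~\eqref{eq:range} and up to time
$K^{1+\delta}$. The mechanism has three parts. A history becomes overcrowded
when its record $x_\mu$ reaches the common threshold $\|x\|/\sqrt K$. Flow
balance in history space then forces the word counts to depend, asymptotically,
only on the number of zeros. The relation between the threshold and $\|x\|$
fixes the radius. The number of strategies enters the answer only through
$\kappa_s$. For $s=2$, Eq.~\eqref{eq:theta} exhausts the history space at
$c=(\pi2^m)^{-1/2}$. This agrees with the edge of the symmetric phase found in
Ref.~\cite{elfarol} for random histories as $2^m/N\to0$.

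The result also accounts for the identification in Ref.~\cite{chan} of
$w_{max}$ with the frequency of outcome $1$. In each round an agent's wins
minus losses increase by no more than his highest score does, and that score is
at most $\|x\|_1$. At the times in Corollary~\ref{cor},
$\|x(t)\|_1/t=1-2p_0+o(1)$. Thus $w_{max}\le1-p_0+o(1)$. The value $1-p_0$ is
attained whenever the population contains an agent whose strategies always
access the resource.

Three questions are not settled here. The theorem describes the limit
$t/K\to\infty$ as the system grows, and says nothing about $t\to\infty$ in a
fixed system. It gives the dependence on $L$ only to the accuracy of its error
term, so it does not locate the edges of individual plateaux. Finally, it
excludes the window $L-N/2=O(\sqrt N)$, where the fluctuations of the strategy
allocation are as large as the surplus of resources.

\begin{thebibliography}{99}
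\bibitem{arthur} W. B. Arthur, Am. Econ. Rev. {\bf 84}, 406 (1994).
\bibitem{challetzhang} D. Challet and Y.-C. Zhang, Physica A {\bf 246}, 407
(1997).
\bibitem{cutoffs} N. F. Johnson {\em et al.}, {\em Minority game with arbitrary
cutoffs}, Physica A {\bf 269}, 493 (1999).
\bibitem{chan} H. Y. Chan, T. S. Lo, P. M. Hui, and N. F. Johnson, {\em Plateaux
formation, abrupt transitions, and fractional states in a competitive
population with limited resources}, arXiv:cond-mat/0408557.
\bibitem{chan2} {\em Transitions in collective response in multi-agent models
of competing populations driven by resource level}, arXiv:cond-mat/0505575.
\bibitem{elfarol} D. Challet, M. Marsili, and G. Ottino, {\em Shedding light on
El Farol}, arXiv:cond-mat/0306445.
\bibitem{memory} D. Challet and M. Marsili, {\em Relevance of memory in
Minority Games}, arXiv:cond-mat/0004196.
\bibitem{coolen} A. C. C. Coolen, {\em Generating functional analysis of
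Minority Games with real market histories}, arXiv:cond-mat/0410335.
\bibitem{jefferies} P. Jefferies, M. L. Hart, and N. F. Johnson, {\em
Deterministic dynamics in the Minority Game}, arXiv:cond-mat/0103259.
\bibitem{acosta} G. Acosta, I. Caridi, S. Guala, and J. Marenco, {\em The Full
Strategy Minority Game}, arXiv:1101.5828.
\bibitem{esseen} C.-G. Esseen, Z. Wahrscheinlichkeitstheorie verw. Geb.
{\bf 5}, 210 (1966).
\bibitem{priezzhev} V. B. Priezzhev, D. Dhar, A. Dhar, and S. Krishnamurthy,
Phys. Rev. Lett. {\bf 77}, 5079 (1996).
\bibitem{levineperes} L. Levine and Y. Peres, Potential Anal. {\bf 30}, 1
(2009).
\end{thebibliography}

\end{document}
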